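# Consistent Refinements in Generalized Nash Games with Shared Constraints: Variational Equilibria or a Continuum

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider games with a compact convex shared constraint and $C^2$ costs that are convex in each player's own strategy. Such games often have a continuum of generalized Nash equilibria, and the usual remedy is the variational equilibrium (VE). We ask whether any other refinement can remove this continuum. We require a refinement to be consistent, meaning that a selected profile stays selected when some players are frozen at their strategies. We call it regular if it selects closed sets and ignores the names of players who do not enter the shared constraint. We show that a regular consistent refinement that discards one VE of one game must select a Cantor set of equilibria in a game with exactly one VE. The second game is strongly monotone if the first is. Without regularity, we show that a consistent refinement that is single-valued on strongly monotone games equals the VE on them. The equilibria that no consistent refinement can discard are exactly the constrained Nash equilibria of Kulkarni and Shanbhag, taken relative to the projections of the constraint.**

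## I. INTRODUCTION

This paper is about choosing an equilibrium when the players must jointly respect one constraint. Such games go back to Rosen [1], and their generalized Nash equilibria typically form manifolds [2]. Kulkarni and Shanbhag [3] studied the variational equilibrium (see [4]) as a *refinement*, that is, a rule that keeps some equilibria but far fewer. They also introduced the constrained Nash equilibrium, at which the players can ignore the constraint. Their question was when the variational equilibrium is a refinement. Ours is which other refinements could do its job.

A game $\mathcal G=(\mathcal N,\Phi,\mathbb C)$ has a finite set $\mathcal N$ of players, named by positive integers. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ and has cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum m_i$ and $\Phi=\{\varphi_i\}$. The profile $x$ must lie in $\mathbb C\subseteq\mathbb R^m$, which includes any private constraints. All games satisfy Assumption 1 below. Let $U_i$ be the projection of $\mathbb C$ on $\mathbb R^{m_i}$, and put

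$$U=\prod_i U_i,\qquad K(x)=\prod_i\{y_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad F=(\nabla_i\varphi_i)_{i\in\mathcal N}.$$

*Definition 1.1:* A point $x\in\mathbb C$ is a *generalized Nash equilibrium* (GNE), a *variational equilibrium* (VE) or a *constrained Nash equilibrium* (CNE) if
$$F(x)^T(y-x)\ge0$$
for all $y$ in $K(x)$, in $\mathbb C$ or in $U$, respectively.

Every CNE is a VE and every VE is a GNE [3], [4]. A VE always exists. It is unique if the game is *strongly monotone*, by which we mean that $F$ is strongly monotone on $U$ [5].

Without a link between different games, one could select from each game arbitrarily. We use the link introduced by Peleg and Tijs [6]. For $x\in\mathbb C$ and $\emptyset\ne\mathcal M\subseteq\mathcal N$, the *reduced game* on $\mathcal M$ is obtained by fixing the other players' strategies at their values in $x$, both in the costs and in the constraint.

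*Definition 1.2:* A *consistent refinement* $S$ assigns to every game $\mathcal G$ a nonempty set $S(\mathcal G)$ of GNEs, subject to the following condition. If $x\in S(\mathcal G)$, then $S$ selects $(x_i)_{i\in\mathcal M}$ in the reduced game on $\mathcal M$, whenever the constraint of that game has nonempty interior.

Thus no group of players, applying the rule among themselves, finds its part of the outcome rejected. Call player $r$ an *outsider* if $\mathbb C$ is the product of $U_r$ and a set of profiles of the other players.

*Definition 1.3:* $S$ is *regular* if every $S(\mathcal G)$ is closed and renaming outsiders changes the selected profiles only by that renaming.

Fix a weight $w_i>0$ for every name $i$. Rosen's normalized equilibria are the VEs of the game with costs $w_i\varphi_i$. They form a regular consistent refinement $S_w$: the variational inequality restricts to slices of $\mathbb C$, and it splits over a product, so an outsider's weight is irrelevant. Equal weights give the VE. This leads to two questions.

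**(a)** Can a consistent refinement other than the VE get rid of the continuum of equilibria?

**(b)** Which equilibria survive every consistent refinement?

An example suggests the answer to **(a)**. Take $\mathbb C=\{x\in[-1,1]^2\mid x_1+x_2\le0\}$ and
$$\varphi_1=\tfrac12x_1^2+3x_1x_2-x_1,\qquad \varphi_2=\tfrac12x_2^2-3x_1x_2-2x_2 .$$
This game is strongly monotone. Yet $(2F_1,F_2)=-(4s+2)(1,1)$ at $(s,-s)$, so the weights $(2,1)$ select the whole segment $-\frac12\le s\le1$.

In section II we show that a continuum cannot be avoided by any more ingenious rule. If a regular consistent refinement discards a VE, then it selects a Cantor set in a game that has two more players and a unique VE (Theorem 5). We assume no symmetry among the constrained players, no invariance under changes of units, and no continuity in the data of the game. The rule need not be defined through multipliers.

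In section III we show that the answer to **(b)** is the set of CNEs (Theorem 8). We deduce, without regularity, that the VE is the only consistent way to select a single equilibrium in every strongly monotone game (Theorem 9).

The closest earlier work is by Norde, Potters, Reijnierse and Vermeulen [7] and by Peleg and Sudhölter [8]. They showed that the Nash equilibrium has no proper consistent refinement, on concave games and on abstract economies respectively. We borrow their device of adding players to force a given profile. Their conclusion fails for shared constraints, where the rules $S_w$ exist, so these rules have to be told apart. In rationing and bargaining, consistency leaves infinite-dimensional families of single-valued rules [9], [10], in contrast with Theorem 9.

For shared constraints, [3] and [11] give conditions under which a game with a GNE has a VE. Shikhman [12] proved that normalized equilibria with any fixed weights are locally unique in generic games. Hall, Nax and Bolognani [13] stress that the VE depends on the units of the costs, and they propose other selections. These works do not constrain arbitrary refinements. Corollary 7 shows that a regular consistent refinement that is independent of units must select uncountably many equilibria in some strongly monotone game.

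### A. Background for the analysis

*Assumption 1:* Each $\varphi_i$ is $C^2$ on $\mathbb R^m$ and convex in $x_i$. The set $\mathbb C$ is compact and convex, with nonempty interior.

We write $N_{\mathbb C}(y)$ for the normal cone of $\mathbb C$ at $y$. The facts below are needed only for Theorem 5.

*1) Rectifiable sets:* Let $\mathcal H^j$ denote Hausdorff measure. A Borel set $Z$ is *$j$-rectifiable* if, up to an $\mathcal H^j$-null set, it is covered by countably many Lipschitz images of subsets of $\mathbb R^j$. It then has a $j$-dimensional approximate tangent space $\mathrm{Tan}(Z,z)$ at $\mathcal H^j$-almost every point. For $j=0$ this space is $\{0\}$, and "almost every" means "every". We use two standard properties [14], [15].

- **(R1)** Let $Z'\subseteq Z$ be Borel. At $\mathcal H^j$-almost every $z\in Z'$ we have $\mathrm{Tan}(Z',z)=\mathrm{Tan}(Z,z)$, and each vector of this space is a limit of vectors $t_k(z_k-z)$ with $t_k>0$, $z_k\in Z'$.
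- **(R2)** (*Coarea*) Let $j\ge1$, let $f$ be a linear function, and fix an $\mathcal H^j$-null subset of $Z$. For almost every $t$, the set $Z_t=Z\cap f^{-1}(t)$ is $(j-1)$-rectifiable. Moreover, $\mathcal H^{j-1}$-almost every $z\in Z_t$ avoids the null set and satisfies $\mathrm{Tan}(Z_t,z)=\mathrm{Tan}(Z,z)\cap\ker f$.

*2) Cohomology and degree:* For a locally compact subset $Z$ of a Euclidean space, $H^j_c(Z)$ denotes integral Čech cohomology with compact supports [16]. We use the Mayer–Vietoris sequence for closed sets and the following facts.

- **(C1)** A class that vanishes on the intersection of a decreasing sequence of closed sets vanishes on one of them.
- **(C2)** $H^j_c(Z)$ is the direct limit of the groups $H^j_c(O)=\check H^j(\overline O,\partial O)$ over relatively compact open sets $O\subseteq Z$.
- **(C3)** If $Z$ is a proper closed subset of an open interval, then $H^j_c(Z)=0$ for $j\ge1$.
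- **(C4)** (*Hopf's extension theorem* [17, Ch. VIII]) Let $X$ be a compact metric space of covering dimension at most $m$, where $m\ge2$, and let $X'\subseteq X$ be closed. Suppose a continuous map $a:(X,X')\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$ pulls the generator back to $0\in\check H^m(X,X')$. Then $a|_{X'}$ has a continuous extension to $X$ without zeros.

The class in (C4) plays the role of the Brouwer degree when the domain is not a manifold.

*Lemma 1:* Let $f:Z\to\mathbb R$ be continuous, let $j\ge1$, and suppose $H^j_c(Z)\ne0$. Then either $H^j_c(f^{-1}(t))\ne0$ for some $t$, or $H^{j-1}_c(f^{-1}(t))\ne0$ for all $t$ in some open interval.

*Proof:* Suppose neither holds, and let $\alpha\in H^j_c(Z)$. By (C1), $\alpha$ vanishes over a small interval around each real number, and over two half-lines $(-\infty,-R]$ and $[R,\infty)$. So we can cut $\mathbb R$ into finitely many closed intervals over each of which $\alpha$ vanishes. The points $t$ with $H^{j-1}_c(f^{-1}(t))=0$ are dense, so we can take the cuts among them. Applying Mayer–Vietoris at each cut gives $\alpha=0$, a contradiction. ■

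## II. CONSISTENT REFINEMENTS AND VARIATIONAL EQUILIBRIA

The argument follows the selected equilibria as linear tolls are added to the costs. If the refinement never selects a Cantor set in a game with a unique VE, the resulting graph is rectifiable and tangent to the normal directions of $\mathbb C$. Its non-variational part then carries no degree, and added players can steer the outcome away from that part.

### A. The structure of K

At a corner of $\mathbb C$, the set $K(y)$ may reduce to $\{y\}$. We first exclude this by adding a player. Say that a constraint is *nonblocking* if, for every $y\in\partial\mathbb C$, there are $n(y)\in N_{\mathbb C}(y)$ and $y'\in K(y)$ with
$$n(y)^T(y'-y)<0. \tag{1}$$
Fix $\bar t>\operatorname{diam}U$ and define
$$\widehat{\mathbb C}=\{(x,t)\mid x\in U,\ \operatorname{dist}(x,\mathbb C)\le t\le\bar t\}. \tag{2}$$
This set is compact and convex, has nonempty interior, and has slice $\mathbb C$ at $t=0$.

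*Lemma 2:* Let $x^*$ be a VE of $\mathcal G$. Form $\widehat{\mathcal G}$ on $\widehat{\mathbb C}$ by adding a player who chooses $t$ at cost $\frac12t^2+\|F(x^*)\|\,t$. Then $\widehat{\mathbb C}$ is nonblocking and $(x^*,0)$ is a VE of $\widehat{\mathcal G}$. If $\mathcal G$ is strongly monotone, so is $\widehat{\mathcal G}$.

*Proof:* Let $(x,t)$ be a boundary point. There are three cases.

1) If $t=\operatorname{dist}(x,\mathbb C)$, take the normal $(\xi,-1)$, where $\xi$ is a subgradient of the distance at $x$, and raise $t$.
2) If $t=\bar t$, take the normal $(0,1)$ and lower $t$.
3) Otherwise $x_i\in\partial U_i$ for some $i$. Take a nonzero normal of $U_i$ at $x_i$, padded with zeros, and move $x_i$ slightly toward an interior point of $U_i$.

Each case gives (1). Next, projecting $x$ on $\mathbb C$ shows that, for $(x,t)\in\widehat{\mathbb C}$,
$$F(x^*)^T(x-x^*)\ge-\|F(x^*)\|\operatorname{dist}(x,\mathbb C)\ge-\|F(x^*)\|\,t.$$
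So $(x^*,0)$ is a VE. The last claim holds because the new map is $(F(x),\,t+\|F(x^*)\|)$. ■

### B. Tolls set by outsiders

Fix a game $\mathcal G$ and a regular consistent refinement $S$. For $u\in\mathbb R^m$, let $\mathcal G_u$ be the game with costs $\varphi_i(y)+u_i^Ty_i$. We call $u$ the *toll*.

An *extension* $\mathcal E$ of $\mathcal G$ is a game with finitely many added outsiders, each choosing from a closed ball. Their joint strategy is $\omega\in\Omega$, and the constraint is $\mathbb C\times\Omega$. Player $i\in\mathcal N$ has cost $\varphi_i(y)+\tau_i(\omega)^Ty_i$ for an affine map $\tau$. The costs of the added players are arbitrary, subject to Assumption 1. By regularity, their names do not matter.

Let $g(y,\omega)$ collect the gradients of the added players' costs in their own variables. Call $(y,\omega)$ *stationary* if $\omega\in\operatorname{int}\Omega$ and $g(y,\omega)=0$.

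*Definition 2.1:* $\Gamma$ is the set of $(y,u)\in\mathbb C\times\mathbb R^m$ such that $(y,\omega)\in S(\mathcal E)$ for every extension $\mathcal E$ and every stationary $(y,\omega)$ with $\tau(\omega)=u$.

Consistency transfers selections from larger games to smaller ones, while membership in $\Gamma$ transfers them in the other direction. It is therefore not obvious that $\Gamma$ has any points.

*Lemma 3:*

1) If $(y,u)\in\Gamma$, then $y\in S(\mathcal G_u)$.
2) $\Gamma$ is closed.
3) If $\Theta:\mathbb R^{2m}\to\mathbb R^m$ is smooth and is bounded on $\mathbb C\times\mathbb R^m$, then $u=\Theta(y,u)$ for some $(y,u)\in\Gamma$.

*Proof:* 1) Let $\mathcal I$ be the extension with one outsider, who has zero cost and chooses the toll from a ball containing $u$ in its interior. Then $(y,u)\in S(\mathcal I)$, and consistency gives the claim.

For the other parts we need a construction. A *probe* is a pair $\pi=(\mathcal E',\bar\omega)$, where $\mathcal E'$ is an extension with data $\Omega',\tau',g'$ and $\bar\omega\in\operatorname{int}\Omega'$. Given an extension $\mathcal E$, define the extension $\mathcal E\oplus\pi$ as follows.

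- Its added players are those of $\mathcal E$, those of $\mathcal E'$, and one more. The last chooses $q$ with $\|q\|\le R$, where $R>\max_{\mathbb C\times\Omega'}\|g'\|$, at cost $-q^T(\omega'-\bar\omega)$.
- Each added player $r$ of $\mathcal E'$ pays $q_r^T(\omega_r'-\bar\omega_r)$ on top of the cost in $\mathcal E'$. The added players of $\mathcal E$ keep their costs.
- The toll is $\tau(\omega)+\tau'(\omega')-\tau'(\bar\omega)$.

At any GNE of $\mathcal E\oplus\pi$, the optimality conditions give
$$(g'+q)^T(\bar\omega-\omega')\ge0,\qquad q^T(\omega'-\bar\omega)=R\|\omega'-\bar\omega\|.$$
Since $\|g'\|<R$, these force $\omega'=\bar\omega$. This point is interior, so $q=-g'(y,\bar\omega)$. Hence, if $(y,\omega,\omega',q)\in S(\mathcal E\oplus\pi)$, consistency yields two conclusions.

- **(P1)** $(y,\omega)\in S(\mathcal E)$.
- **(P2)** If $\tau(\omega)=\tau'(\bar\omega)$ and $g'(y,\bar\omega)=0$, then $(y,\bar\omega)\in S(\mathcal E')$.

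Indeed, the reduced game on the players of $\mathcal E$ is exactly $\mathcal E$. Under the hypotheses of (P2) we have $q=0$, and the reduced game on the players of $\mathcal E'$ is exactly $\mathcal E'$.

2) Let $(y_k,u_k)\in\Gamma$ converge to $(y,u)$. Let $(y,\bar\omega)$ be stationary in some extension $\mathcal E'$, with $\tau'(\bar\omega)=u$, and put $\pi=(\mathcal E',\bar\omega)$. Take $\mathcal I$ as above, with all $u_k$ and $u$ in the interior of its ball. In $\mathcal I\oplus\pi$, the profile $(y_k,u_k,\bar\omega,-g'(y_k,\bar\omega))$ is stationary with toll $u_k$, so it is selected. Its limit is selected by regularity. Now (P2) gives $(y,\bar\omega)\in S(\mathcal E')$. Thus $(y,u)\in\Gamma$.

3) Let $\mathcal E$ have two added players, who choose $u$ and $u'$ in a ball containing $\Theta(\mathbb C\times\mathbb R^m)$. Their costs are $\|u-\Theta(y,u')\|^2$ and $\|u'-u\|^2$, and the toll is $u$. Every GNE of $\mathcal E$ has $u=u'=\Theta(y,u)$.

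For a finite set $\mathcal P$ of probes, attach all of them to $\mathcal E$. The order of attachment affects only the names of outsiders. Let $\Sigma_{\mathcal P}$ be the projection on the variables $(y,u)$ of the set selected in the resulting game. Each $\Sigma_{\mathcal P}$ is nonempty and compact. By (P1), these sets decrease as $\mathcal P$ grows. They therefore have a common point $(y,u)$.

Taking $\mathcal P=\emptyset$ gives $u=\Theta(y,u)$. Taking $\mathcal P$ to be a single probe and applying (P2) gives $(y,u)\in\Gamma$. ■

### C. Gradients through Cantor sets

We write differences of points $(y,u)\in\mathbb R^{2m}$ as $(\eta,\xi)$. For a symmetric matrix $A$ and $\epsilon>0$, define the open cone
$$W(A,\epsilon)=\{(\eta,\xi)\mid\|\eta-A\xi\|<\epsilon\|\xi\|\}.$$
For such a cone $W$, call a set *$W$-thin* if it is covered by countably many sets, none of which contains two points whose difference lies in $W$. Three observations are needed.

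- **(T1)** If $W\subseteq W_1\cup\dots\cup W_l$, then a set that is $W_i$-thin for every $i$ is $W$-thin. To see this, intersect the covers.
- **(T2)** If $E$ is not $W$-thin, it contains points $z^0,z^1$ with $z^1-z^0\in W$ such that no neighborhood of either meets $E$ in a $W$-thin set. Indeed, the points of $E$ that have such a neighborhood form a $W$-thin set, by second countability. The rest of $E$ is then not $W$-thin.
- **(T3)** If $\xi\ne0$ and $\|\eta-A\xi\|\le\epsilon\|\xi\|$, then $A'\xi=\eta$ for some symmetric $A'$ with $\|A'-A\|\le\epsilon$. One takes $A'-A$ to be a multiple of a reflection.

The next proof combines the usual Cantor scheme for open graphs [18] with interpolation on a perfect set, in the spirit of [19].

*Lemma 4:* There is a constant $c$, depending only on $m$, with the following property. Suppose a closed set $E\subseteq\mathbb R^{2m}$ is not $W(A,\epsilon)$-thin. Then there are $\psi\in C^2(\mathbb R^m)$ and a Cantor set $P\subseteq\mathbb R^m$ such that $\|\nabla^2\psi-A\|\le c\epsilon$ everywhere and $(\nabla\psi(u),u)\in E$ for all $u\in P$.

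*Proof:* Put $\epsilon_k=2^{-k}\epsilon$. At stage $k$ we construct a smooth function $\psi_k$ and $2^k$ disjoint closed balls of radius at most $2^{-k}$. On each such ball $B$, with center $\bar u$ and radius $r$, we require two things. First, $\psi_k$ equals a quadratic $Q$, whose Hessian we call $A_B$. Second, the set
$$E_B=\{(y,u)\in E\mid\|u-\bar u\|<r/4,\ \|y-\nabla Q(u)\|<\epsilon_kr\}$$
is not $W(A_B,\epsilon_k)$-thin.

For $k=0$, countably many sets of this form, with $r=1$ and Hessian $A$, cover $E$. One of them is not thin, and we take its quadratic as $\psi_0$.

Consider a ball $B$ of stage $k$. By (T3) and compactness, $W(A_B,\epsilon_k)$ is covered by finitely many cones $W(A',\epsilon_{k+2})$ with $\|A'-A_B\|\le\epsilon_k$. By (T1), $E_B$ is not $W$-thin for one of these cones $W=W(A',\epsilon_{k+2})$. Choose $z^i=(y^i,u^i)\in E_B$, $i=0,1$, by (T2). Then $u^0\ne u^1$. By (T3) there is a symmetric $A''$ with
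$$A''(u^1-u^0)=y^1-y^0,\qquad\|A''-A'\|\le\epsilon_{k+2}.$$
In particular, $W\subseteq W(A'',\epsilon_{k+1})$.

Let $Q'$ be the quadratic with Hessian $A''$, gradient $y^0$ at $u^0$, and $Q'(u^0)=Q(u^0)$. Then $\nabla Q'(u^1)=y^1$. On $B$, the derivatives of $Q'-Q$ of order $j=0,1,2$ have norm at most $10\epsilon_kr^{2-j}$.

Fix a smooth function $\chi$, supported in the open unit ball and equal to 1 on the ball of radius $\frac12$. Add
$$\chi\big((u-\bar u)/r\big)\,(Q'-Q)(u)$$
to $\psi_k$, and replace $B$ by two disjoint balls centered at $u^0$ and $u^1$, of radius at most $r/4$. The new function equals $Q'$ on both. The sets attached to the new balls are neighborhoods of $z^0$ and $z^1$ in $E$. They are not $W$-thin, and hence not $W(A'',\epsilon_{k+1})$-thin.

Doing this in every ball defines $\psi_{k+1}$. The corrections have disjoint supports, so the $C^2$ norm of $\psi_{k+1}-\psi_k$ is at most a constant times $\epsilon_k$. Hence $\psi_k$ converges to a $C^2$ function $\psi$ with the stated bound.

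The nested balls define a Cantor set $P$. Given $u\in P$, choose a point of $E_B$ for the ball $B$ containing $u$ at each stage. These points converge to $(\nabla\psi(u),u)$, which lies in $E$ because $E$ is closed. ■

### D. The dichotomy

*Theorem 5:* Let $S$ be a regular consistent refinement, and let $x^*$ be a VE of $\mathcal G$ with $x^*\notin S(\mathcal G)$. Then there is a game $\mathcal G'$, with two more players than $\mathcal G$ and exactly one VE, such that $S(\mathcal G')$ contains a Cantor set. If $\mathcal G$ is strongly monotone, $\mathcal G'$ can be taken strongly monotone.

*Proof:* By consistency, $S$ does not select $(x^*,0)$ in the game $\widehat{\mathcal G}$ of Lemma 2. We replace $\mathcal G$ by $\widehat{\mathcal G}$ and keep the notation $\mathcal G,\mathbb C,F,m,x^*$. So $\mathbb C$ is now nonblocking, $m\ge2$, and we may add one more player. Fix $L\ge0$ such that $y\mapsto F(y)+Ly$ is monotone on $\mathbb C$.

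*Step 1: the candidates for $\mathcal G'$.* Let $\Psi$ be the set of $\psi\in C^2(\mathbb R^m)$ satisfying
$$\delta I\preceq\nabla^2\psi\preceq(L+\delta)^{-1}I$$
everywhere, for some $\delta>0$. For such $\psi$, the map $\nabla\psi$ is a diffeomorphism of $\mathbb R^m$ whose inverse has Jacobian $\succeq(L+\delta)I$. Let $\mathcal G^\psi$ be the extension in which one outsider chooses the toll $u$ at cost $\psi(u)-u^Ty$. The outsider's ball is chosen to contain $(\nabla\psi)^{-1}(\mathbb C)$ in its interior.

A point $(y,u)$ is a VE of $\mathcal G^\psi$ exactly when $\nabla\psi(u)=y$ and $y$ solves the variational inequality on $\mathbb C$ for $F+(\nabla\psi)^{-1}$. This map is strongly monotone on $\mathbb C$, so $\mathcal G^\psi$ has exactly one VE. The map of the game $\mathcal G^\psi$ is $(F(y)+u,\ \nabla\psi(u)-y)$, which is strongly monotone if $F$ is.

Suppose, for a contradiction, that no $S(\mathcal G^\psi)$ with $\psi\in\Psi$ contains a Cantor set.

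*Step 2: the tangent spaces of $\Gamma$.* Call a symmetric matrix $A$ *admissible* if $A\succ0$ and $LA\prec I$. For admissible $A$ and small $\epsilon$, any $\psi$ given by Lemma 4 belongs to $\Psi$. Moreover, every $(y,u)\in\Gamma$ with $\nabla\psi(u)=y$ is stationary in $\mathcal G^\psi$ and so is selected there. Since $\Gamma$ is closed, our supposition shows that $\Gamma$ is $W_A$-thin for some cone $W_A=W(A,\epsilon_A)$. As $W_A$ is open, we can then write $\Gamma$ as a countable union of compact sets, none having a difference in $W_A$.

Define the following version of Minty's coordinate [20], with linear part $\ell$:
$$a(y,u)=u-(L+1)(y-x^*),\qquad \ell(\eta,\xi)=\xi-(L+1)\eta.$$
The matrix $A_0=I/(L+1)$ is admissible. Outside $W_{A_0}$ we have $\|\ell(\eta,\xi)\|\ge(L+1)\epsilon_{A_0}\|\xi\|$, so $\|(\eta,\xi)\|$ is bounded by a constant times $\|\ell(\eta,\xi)\|$. Thus $\Gamma$ is a countable union of compact sets on each of which $a$ is bi-Lipschitz. It follows that $\Gamma$ is $m$-rectifiable. By the countable sum theorem [17], it has covering dimension at most $m$.

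Now let $(\eta,\xi)$ satisfy $\xi^T\eta>L\|\eta\|^2$, and put $\zeta=\xi-L\eta$. The matrix
$$M=\frac{\zeta\zeta^T}{\zeta^T\eta}+I-\frac{\eta\eta^T}{\|\eta\|^2}$$
is positive definite and $M\eta=\zeta$. So $A=(LI+M)^{-1}$ is admissible, $A\xi=\eta$, and $(\eta,\xi)\in W_A$. Consequently, countably many cones $W_A$ cover all such vectors. Applying (R1) to the compact pieces for each of these cones, we get
$$\xi^T\eta\le L\|\eta\|^2\qquad\forall(\eta,\xi)\in\mathrm{Tan}(\Gamma,z) \tag{3}$$
at $\mathcal H^m$-almost every $z=(y,u)\in\Gamma$.

Since $\Gamma\subseteq\mathbb C\times\mathbb R^m$, (R1) also gives, almost everywhere, $n^T\eta\le0$ on $\mathrm{Tan}(\Gamma,z)$ for every $n\in N_{\mathbb C}(y)$. The tangent space is linear, so in fact $n^T\eta=0$.

By (3), $\ell$ is injective on the $m$-dimensional space $\mathrm{Tan}(\Gamma,z)$, and hence maps it onto $\mathbb R^m$. Given $n\in N_{\mathbb C}(y)$, choose a tangent vector with $\ell(\eta,\xi)=n$. Then $\xi^T\eta=(L+1)\|\eta\|^2$, so (3) gives $\eta=0$ and $\xi=n$. We have shown that
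$$\{0\}\times N_{\mathbb C}(y)\subseteq\mathrm{Tan}(\Gamma,z)\quad\text{for $\mathcal H^m$-almost every } z=(y,u)\in\Gamma. \tag{4}$$

*Step 3: the non-variational part has no top cohomology.* Let
$$V=\{(y,u)\mid y\in\mathbb C,\ -F(y)-u\in N_{\mathbb C}(y)\},\qquad Y=\Gamma\setminus V.$$
The set $V$ is closed and consists of the pairs for which $y$ is a VE of $\mathcal G_u$. So $Y$ is open in $\Gamma$ and locally compact. An interior GNE is a VE [3, Theorem 6]. By Lemma 3, $y\in\partial\mathbb C$ for all $(y,u)\in Y$, and the vector $n(y)\ne0$ of (1) is defined. We claim that
$$H^m_c(Y)=0. \tag{5}$$

Call a relatively closed set $Z\subseteq Y$ *$j$-ruled* if it is $j$-rectifiable and $(0,n(y))\in\mathrm{Tan}(Z,z)$ at $\mathcal H^j$-almost every $z=(y,u)\in Z$. A $0$-ruled set is empty. By (4) and (R1), $Y$ is $m$-ruled.

Suppose $Z$ is $j$-ruled and $H^j_c(Z)\ne0$, so that $j\ge1$. Let $f$ be a linear function with $f(0,n(y))=0$ for all $(y,u)\in Z$. Every level set of $f$ in $Z$ is $j$-ruled, by (R1). Almost every level set is $(j-1)$-ruled, by (R2). Lemma 1 therefore provides a level set $Z'$ and $j'\in\{j,j-1\}$ such that $Z'$ is $j'$-ruled and $H^{j'}_c(Z')\ne0$.

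If (5) fails, start from $Z=Y$ and apply this reduction to each of the $m$ coordinates of $y$. After that, $y$ and $n=n(y)$ are constant. Apply it next to the $m-1$ functions $b^Tu$, where $b$ runs through a basis of $n^\perp$. We arrive at a line
$$\Lambda=\{(y,u+sn)\mid s\in\mathbb R\}$$
with $H^j_c(Y\cap\Lambda)\ne0$ for some $j\ge1$.

The values of $s$ that give points of $V$ form a closed set. This set is stable under decreasing $s$, because $n\in N_{\mathbb C}(y)$. So $\Lambda\setminus V$, which is nonempty, is an open interval that is unbounded above. On the other hand, if $(y,u+sn)\in\Gamma$, then $y$ is a GNE of $\mathcal G_{u+sn}$. With $y'$ as in (1), this gives
$$(F(y)+u+sn)^T(y'-y)\ge0,$$
which bounds $s$ from above. Hence $Y\cap\Lambda$ is a proper closed subset of an open interval. This contradicts (C3) and proves (5).

*Step 4: removing the zeros of $a$.* The zero set of $a$ in $\Gamma$ is compact. Suppose one of these zeros $(y,u)$ lies in $V$. Then $y$ solves the variational inequality on $\mathbb C$ for the strongly monotone map $y\mapsto F(y)+(L+1)(y-x^*)$. So does $x^*$, and therefore $(y,u)=(x^*,0)$. Lemma 3 would then give $x^*\in S(\mathcal G)$, contrary to hypothesis. Thus all the zeros lie in $Y$.

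Let $O$ be an open subset of $Y$ that contains the zeros and has compact closure in $Y$. The map
$$a:(\overline O,\partial O)\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$$
pulls the generator back to a class in $H^m_c(O)$. By excision, these classes correspond to each other as $O$ grows. By (5) and (C2), the class is zero for some $O$. By (C4), we can change $a$ inside this $O$ so that it has no zeros. In other words, there is a continuous, compactly supported $h:\Gamma\to\mathbb R^m$ such that $a+h$ has no zero on $\Gamma$.

Extend $h$ to a continuous, compactly supported map on $\mathbb R^{2m}$, and mollify it. The function $\|a+h\|$ has a positive lower bound on each compact part of $\Gamma$, so a fine enough mollification creates no zeros there. We may thus take $h$ smooth.

The map $\Theta(y,u)=(L+1)(y-x^*)-h(y,u)$ is smooth and is bounded on $\mathbb C\times\mathbb R^m$. But $u-\Theta(y,u)=(a+h)(y,u)\ne0$ throughout $\Gamma$. This contradicts part 3 of Lemma 3. ■

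The VE itself is regular and consistent, so the theorem identifies it as a least element.

*Corollary 6:* Let $S$ be a regular consistent refinement.

1) If $S(\mathcal G)$ is at most countable for every strongly monotone game, then it contains the VE of every strongly monotone game.
2) If $S(\mathcal G)$ is at most countable for every game with exactly one VE, then it contains every VE of every game.

*Proof:* Both parts follow from Theorem 5, since a Cantor set is uncountable. ■

*Corollary 7:* Suppose a regular consistent refinement $S$ is unchanged when each cost is multiplied by its own positive constant. Then $S$ selects uncountably many equilibria in some strongly monotone game.

*Proof:* Suppose not. Take $\mathbb C=\{x\in\mathbb R^2_+\mid x_1+x_2\le1\}$ and costs $w_i(x_i-1)^2$. For every $w>0$ this game is strongly monotone, with VE $(w_1,w_2)/(w_1+w_2)$. By Corollary 6 and invariance, all these points are selected in the game with $w=(1,1)$, a contradiction. ■

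Containment cannot be improved to equality in Corollary 6. One may add to the VE a single non-variational GNE of one two-player game without outsiders, and the result is still regular and consistent.

Some restriction such as compactness is also needed to make the question nontrivial. Suppose unbounded constraints were allowed, and $S$ had to be nonempty whenever a GNE exists. Given a GNE $x$, add an outsider who chooses $z\in\mathbb R$ at cost $z\|y-x\|^2$. The new game has GNEs, and all of them have $y=x$. Consistency would then force $S$ to select every GNE.

## III. CONSISTENT REFINEMENTS AND CONSTRAINED NASH EQUILIBRIA

We turn to question **(b)**. Regularity is not assumed in this section.

*Theorem 8:* For a game $\mathcal G$ and $x^*\in\mathbb C$, the following are equivalent.

(i) $x^*$ is a CNE of $\mathcal G$.

(ii) Some game with one more player has exactly one GNE, this GNE extends $x^*$, and the reduced game on $\mathcal N$ at it is $\mathcal G$.

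(iii) $x^*\in S(\mathcal G)$ for every consistent refinement $S$.

*Proof:* (i) ⟹ (ii). Let $\lambda$ exceed the Lipschitz constant of $F$ on $U$, and let $B$ be a closed ball containing $\lambda(U-x^*)$. The new player chooses $(t,u)$, and the constraint is $\widehat{\mathbb C}\times B$, with $\widehat{\mathbb C}$ as in (2). Player $i\in\mathcal N$ has cost $\varphi_i(x)+u_i^Tx_i$. The new player has cost
$$\tfrac13|t|^3-t\|x-x^*\|^2+\|u-\lambda(x-x^*)\|^2.$$
This game satisfies Assumption 1, so it has a GNE $(x,t,u)$.

The new player's unconstrained minimizer is feasible. Hence $t=\|x-x^*\|$ and $u=\lambda(x-x^*)$. Each profile $(x_i^*,x^{-i})$ lies in $U$ and within distance $t$ of $x^*\in\mathbb C$. So every $i\in\mathcal N$ is free to switch to $x_i^*$. Summing their optimality conditions gives
$$\big(F(x)+\lambda(x-x^*)\big)^T(x^*-x)\ge0 .$$
Since $x\in U$ and $x^*$ is a CNE, we also have $F(x^*)^T(x-x^*)\ge0$. Adding the two inequalities,
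$$\lambda\|x-x^*\|^2\le(F(x^*)-F(x))^T(x-x^*).$$
By the choice of $\lambda$, $x=x^*$. Then $t=0$ and $u=0$, and the reduced game is $\mathcal G$.

(ii) ⟹ (iii). Every consistent refinement must select the only GNE of the larger game, and therefore selects $x^*$ in $\mathcal G$.

(iii) ⟹ (i). Apply (iii) to $S_w$ with $w_i=1$ and all other weights equal to $\epsilon$. Letting $\epsilon\to0$ gives $F_i(x^*)^T(y_i-x_i^*)\ge0$ for all $y_i\in U_i$. This holds for each $i$, so $x^*$ is a CNE. ■

In particular, if a game has only one GNE, that GNE is a CNE.

### A. Relationship of CNE with single-valued selections

Because a CNE can never be discarded, it can be used to test other selections.

*Theorem 9:* Let $S$ be a consistent refinement that selects exactly one equilibrium in every strongly monotone game. Then, in every strongly monotone game, that equilibrium is the VE.

*Proof:* Let $\mathcal G$ be strongly monotone with $S(\mathcal G)=\{x\}$, and suppose $x$ is not a VE. Then $F(x)^T(y'-x)<0$ for some $y'\in\mathbb C$. By continuity, a point $y$ close to $x$ on the segment from $x$ to $y'$ satisfies $F(y)^T(y-x)<0$. Put $p=F(y)$ and $\beta=p^T(x-y)>0$.

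Form $\mathcal G'$ by adding an outsider who chooses $z\in[-1,2]$. At a profile $(v,z)$, the outsider's cost is $\frac12\beta z^2+zp^T(v-x)$, and player $i\in\mathcal N$ has cost $\varphi_i(v)-zp_i^Tv_i$. The map of this game is
$$\big(F(v)-zp,\ \ \beta z+p^T(v-x)\big).$$
It is strongly monotone, and it vanishes at $(y,1)$. So $(y,1)$ is a CNE of $\mathcal G'$, and Theorem 8 gives $(y,1)\in S(\mathcal G')$.

Add a second outsider, who chooses $q\in[-R,R]$ at cost $-qz$, and add $qz$ to the first outsider's cost. For large $R$, the argument in Lemma 3 shows that every GNE $(v,z,q)$ of this game has $z=0$ and $q=-p^T(v-x)$. Take a GNE that $S$ selects. Its reduced game on $\mathcal N$ is $\mathcal G$, so $v=x$ and hence $q=0$. Its reduced game on the players of $\mathcal G'$ is then $\mathcal G'$, so $(x,0)\in S(\mathcal G')$.

Thus $S$ selects two equilibria in the strongly monotone game $\mathcal G'$, a contradiction. ■

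## IV. CONCLUSIONS AND FUTURE WORK

For games with compact convex shared constraints, the two solution concepts of [3] are singled out by consistency. The CNEs are what all consistent refinements have in common. The VE is the least regular consistent refinement that avoids a continuum in games with a unique VE.

In particular, suppose a rule picks one GNE in every game and departs from the VE in some strongly monotone game, whether for fairness or any other reason. By Theorem 9, there is a game in which a subgroup of players, applying the same rule, would choose differently.

We do not know whether regularity can be dropped from Theorem 5. It would also be useful to determine the consistent refinements on smaller classes of games, such as potential games, which our constructions do not preserve.
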